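\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent Proof.\ \ }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\it Step #1:}}

\title{\bf On the concentration of infinitely divisible vectors and a sharp form of Kolmogorov's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $P_d$ be the infimum of $P\{|X|\le\sqrt d\}$ over all infinitely divisible vectors in $\mathbb R^d$ with mean zero and identity covariance. Firstly, we show that $P_d$ has a positive lower bound independent of $d$, and that this bound holds for the whole path of the associated L\'evy process up to time $1$. Secondly, we prove a sharp form of Kolmogorov's inequality. Let $S_k$ be a random walk in a Hilbert space with centered i.i.d.\ steps of second moment $\sigma^2$, and let $\Sigma$ be the covariance of $S_n$. If $R^2\ge n\sigma^2$ and $R^2-n\sigma^2+\|\Sigma\|_{\rm HS}\ge K(\|\Sigma\|+\sigma^2)$, where $K$ is an absolute constant, then
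$P\{\max_{k\le n}|S_k|<R\}\ge(1-\sigma^2/R^2)^n$,
with equality exactly when the steps have length $0$ or $R$. As a consequence, we obtain the corresponding sharp bound for L\'evy processes, and $e^{-1}\le P_d\le e^{-1}(1+2(d+1)^{-d-1})$ for all sufficiently large $d$.
\end{abstract}

\section{Introduction}

A random vector is infinitely divisible if it has the law of a L\'evy process at time $1$. Concentration inequalities for such vectors are usually expressed through the L\'evy measure, and often require exponential moments (cf.\ \cite{Ho,HMR}). Sun, Hu and Sun \cite{SHS} asked what can be said at one standard deviation, where Chebyshev's inequality gives no information.

Let $\mathcal I_d$ be the set of infinitely divisible vectors in $\mathbb R^d$ with mean zero and identity covariance. Define
$$
P_d:=\inf_{X\in\mathcal I_d}P\{|X|\le\sqrt d\},\qquad P_d^0:=\inf_{X\in\mathcal I_d}P\{|X|<\sqrt d\}.
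$$
Zhang, Hu and Sun \cite{ZHS} proved that $P_1\ge P_1^0>0$, bounded these numbers from above by means of Poisson and symmetric Poisson laws, and asked for their values. Their proof uses compactness and the fact that a nondegenerate infinitely divisible law cannot be carried by a sphere. This argument is not uniform in $d$, since Gaussian vectors of high dimension concentrate near a sphere.

In this paper, we study the problem in all dimensions, for whole paths, and for i.i.d.\ sums. The classical bound in this setting is Kolmogorov's inequality. If $S_k$ is the sum of $k$ independent centered vectors in a Hilbert space, each with second moment $\sigma^2$, then
\begin{equation}\label{kol}
P\Big\{\max_{k\le n}|S_k|<R\Big\}\ge 1-\frac{n\sigma^2}{R^2}.
\end{equation}
Independence and equal variances do not suffice to improve (\ref{kol}).

\begin{exa}\label{ex1}
Let $B_1,B_2$ be independent Bernoulli variables with parameter $p$, and take the steps $R(B_1-p)$ and $R(p-B_2)$. Then $\sigma^2=R^2p(1-p)$ and $P\{|S_2|<R\}=1-2\sigma^2/R^2$. Thus equality can hold in (\ref{kol}) with $R/\sigma$ arbitrarily large.
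\end{exa}

Identically distributed steps behave differently. For a covariance operator $\Sigma\ne0$, put
$$
v:=\tr\Sigma,\qquad h:=\|\Sigma\|_{\rm HS}=(\tr\Sigma^2)^{1/2},\qquad \kappa:=\|\Sigma\|.
$$
Note that $\kappa\le h\le v$ and $h^2\le\kappa v$. Below, $\Sigma$ is the covariance of $S_n$ for a random walk, and of $X_1$ for a centered square integrable L\'evy process $(X_t)$.

In Section 2, we show that every such L\'evy process satisfies
$$
P\Big\{\sup_{t\le1}|X_t|^2\le v-ch\Big\}\ge c,
$$
where $c>0$ is an absolute constant. In particular, $P_d\ge P_d^0\ge c$ for every $d$ (see Theorem \ref{thmA}).

In Section 3, we prove the main result (see Theorem \ref{thmB}). There is an absolute constant $K$ such that, for centered i.i.d.\ steps,
\begin{equation}\label{main}
P\Big\{\max_{k\le n}|S_k|<R\Big\}\ge\Big(1-\frac{\sigma^2}{R^2}\Big)^n
\end{equation}
whenever
\begin{equation}\label{cond}
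R^2\ge v\qquad\text{and}\qquad R^2-v+h\ge K(\kappa+\sigma^2).
\end{equation}
The bound is attained for every prescribed covariance. Neither symmetry nor any moment beyond the second is assumed. In any dimension, (\ref{cond}) holds if $R^2\ge(2K+1)v$. For isotropic steps in $\mathbb R^d$ with $d\ge4K^2$ and $n\ge2K\sqrt d$, it holds for all $R^2\ge v$. This includes $R^2=v$, where (\ref{kol}) gives $0$ and (\ref{main}) gives $(1-1/n)^n$.

In Section 4, we deduce the sharp bound $e^{-v/R^2}$ for L\'evy processes, provided that $R^2\ge v$ and $R^2-v+h\ge2K\kappa$ (see Theorem \ref{thmC}). This answers the high-dimensional form of the question in \cite{ZHS} up to a superexponentially small error (see Theorem \ref{thmD}):
$$
e^{-1}\le P_d^0\le P_d\le e^{-1}\big(1+2(d+1)^{-d-1}\big),\qquad d\ge4K^2.
$$

The closest earlier results concern sums of independent nonnegative variables. If the steps were mutually orthogonal, $|S_n|^2$ would be such a sum, and (\ref{main}) would have the form conjectured by Samuels \cite{Sam} and Feige \cite{F}. Feige's bound $e^{-1}$ was proved in \cite{Fu,NW} using \cite{VT}. Samuels' conjecture was proved by Ling \cite{L} and refined by Han and Nie \cite{HN}; see also \cite{MS}. These results do not apply to $|S_n|^2$, which a step can decrease. Example \ref{ex1} shows that the cross terms can destroy (\ref{main}) even for very large $R$.

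Our proof has two parts. A limit theorem and the infinitely divisible counterpart of the Han--Nie inequality show that a counterexample must be close to a Poisson configuration. We then show that, near this configuration, the paths with exactly one large step make up for all losses caused by the cross terms.

The first part uses compactness, so we do not obtain a numerical value of $K$. Our results do not give the values of $P_d$ and $P_d^0$ for small $d$, in particular for $d=1$. We leave open whether the pathwise bound $e^{-v/R^2}$ holds for all centered L\'evy processes and all $R^2\ge v$. There is little room: for standard real Brownian motion and $R=1$, the probability is about $0.3708$, while $e^{-1}\approx0.3679$.

Throughout this paper, vectors take values in a real separable Hilbert space $H$, and $C$ denotes absolute constants that may change from line to line. We write $N_\lambda$ for a Poisson variable with mean $\lambda\ge0$.

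\section{$P_d\ge P_d^0\ge c$}

Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors with $0<\sigma^2=E|\xi|^2<\infty$, and let $S_k=\xi_1+\dots+\xi_k$. Thus $\xi$ has covariance $\Sigma/n$ and $v=n\sigma^2$.

\begin{thm}\label{thmA}
There is an absolute constant $c>0$ such that
\begin{equation}\label{A1}
P\Big\{\max_{k\le n}|S_k|^2<v+\sigma^2-ch\Big\}\ge c.
\end{equation}
Moreover, every centered L\'evy process with $0<E|X_1|^2<\infty$ satisfies
$$
P\Big\{\sup_{t\le1}|X_t|^2\le v-ch\Big\}\ge c,
$$
which implies that $P_d\ge P_d^0\ge c$ for all $d$.
\end{thm}

We first introduce some tools that will also be used in Section 3. The sequences
$$
D_k=|S_k|^2-k\sigma^2,\qquad U_k=|S_k|^2-\sum_{i\le k}|\xi_i|^2
$$
are martingales, and $EU_k^2=2k(k-1)h^2/n^2$.

We will classify each step as {\it large} or {\it small} according to its length, breaking ties by independent randomization when needed. Let $p<1$ be the probability that $\xi$ is large, and set
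$$
\lambda=np,\qquad \nu(dy)=nP\{\xi\in dy,\ \xi\text{ is large}\},\qquad v_1=\int|y|^2\,d\nu.
$$
Conditioned on being small, $\xi$ has the law of $\zeta-\beta/n$, where $\beta\in H$ and $\zeta$ is centered. Let $\Gamma$ be the covariance of $\zeta$, and put $V=n\tr\Gamma$ and $g=\tr\Gamma^2$. Then
\begin{equation}\label{split}
\int y\,d\nu=(1-p)\beta,\qquad \Sigma=\int y\otimes y\,d\nu+(1-p)\Big(n\Gamma+\frac{\beta\otimes\beta}{n}\Big),
\end{equation}
and hence
\begin{equation}\label{split2}
v=v_1+(1-p)(V+|\beta|^2/n).
\end{equation}

Let $Y_k$ be the partial sums of independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$. For $z\in H$, define
$$
M_k=|z+Y_k|^2-|z|^2-k\tr\Gamma,\qquad \ell_z(\zeta)=|\zeta|^2-\tr\Gamma+2\ip z\zeta.
$$
The martingale $M$ has differences $\ell_z(\zeta_k)+2\ip{\zeta_k}{Y_{k-1}}$. Thus, for a given $m\ge1$,
\begin{equation}\label{eta}
\eta^2=\eta(z)^2:=EM_m^2=mE\ell_z(\zeta)^2+2m(m-1)g.
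\end{equation}

\begin{lem}\label{lem1}
Suppose that $|\zeta|^2\le b$ and $|\ip z\zeta|\le b$ a.s. Then

(i) $\eta^2\le C(\eta+b)E|M_m|$.

(ii) For $\theta>0$, $\ E\max_{0\le k\le m}\{M_k-M_m-\theta(m-k)\}\le2\eta^2/(\theta m)$.
\end{lem}

Part (i) uses the fourth moment method (cf.\ \cite{HZZ}, and \cite{V} for randomized sums in Hilbert space). Part (ii) adapts Kingman's bound for queues \cite{K}. The proof is given in the Appendix.

\medskip
\noindent Proof of Theorem \ref{thmA}.\ \ By scaling, we may assume that $\sigma^2+E|D_n|=1$.

\step1 We show that
\begin{equation}\label{A2}
h\le C,\qquad E[(D_n^-)^2]\le C.
\end{equation}
Choose $a\ge0$ and a classification with $p=1/(4n)$ such that $|\xi|^2\ge a$ for large steps and $|\xi|^2\le a$ for small steps. By (\ref{split}), (\ref{split2}) and the Cauchy--Schwarz inequality,
$$
a\le4v_1,\qquad |\beta|^2\le\tfrac49v_1,\qquad pV\le\tfrac13\sigma^2.
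$$
All steps are small with probability at least $3/4$. Conditioned on this event, $D_n$ has the law of $M_n-\Delta$, where $z=-\beta$ and
$$
\Delta=v-V-|\beta|^2\ge\tfrac59v_1-\tfrac13\sigma^2.
$$
Hence $E|M_n-\Delta|\le4/3$. Since $EM_n=0$, we get $|\Delta|\le4/3$ and $E|M_n|\le8/3$. Thus $v_1$, $a$ and $|\beta|$ are at most $C$. As $|\zeta|^2\le4a$, Lemma \ref{lem1}(i) with $m=n$ gives $\eta\le C$.

It follows that $n\sqrt g\le\eta+\tr\Gamma\le C$, and then $h\le v_1+n\sqrt g+|\beta|^2\le C$ by (\ref{split}). Also,
$$
n\Var\big(|\zeta-\beta/n|^2\big)\le2nE\ell_{-\beta}(\zeta)^2+8n\|\Gamma\||\beta|^2\le C.
$$
Let $Q$ be the sum of the squared lengths of the small steps. Then $EQ=v-v_1$ and $\Var(Q)\le C+\lambda a^2\le C$. Since $D_n\ge Q-EQ-v_1+U_n$, we obtain (\ref{A2}).

\step2 Let $c\in(0,1)$, put $\delta=\sigma^2-ch$, and let $B$ be the event in (\ref{A1}). Let $\tau$ be the first $k\le n$ with $|S_k|^2\ge v+\delta$, and set $\tau=n$ on $B$. We have $D_\tau<\delta$ on $B$, and $D_\tau\ge\delta+(n-\tau)\sigma^2$ on $B^c$. Define
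$$
w=E[\delta-D_n;B]=E(\delta-D_\tau)^+,\qquad x=w+ch.
$$
Since $ED_\tau=0$,
$$
\sigma^2E[n-\tau]\le E(D_\tau-\delta)^+=w-\delta\le x.
$$
By optional stopping, $E\ip{\Sigma S_\tau}{S_\tau}\le h^2$. Hence
$$
E|\ip{S_\tau}{S_n-S_\tau}|\le E\sqrt{(1-\tau/n)\ip{\Sigma S_\tau}{S_\tau}}\le h\sqrt{x/v}\le\sqrt{hx}.
$$
Expanding $|S_n|^2$ around $S_\tau$, we get $E|D_n-D_\tau|\le2\sqrt{hx}+2x$. Therefore,
$$
\tfrac13\le\max\{\sigma^2,\tfrac12E|D_n|\}\le E(\sigma^2-D_n)^+\le x+E|D_n-D_\tau|\le3x+2\sqrt{hx}.
$$
By (\ref{A2}), $x\ge c_0$ for an absolute constant $c_0>0$ that does not depend on $c$. If $c$ is small enough, then $w\ge c_0/2$. On the other hand, (\ref{A2}) and the Cauchy--Schwarz inequality give $w^2\le CP(B)$. Decreasing $c$ if necessary, we obtain (\ref{A1}).

Finally, apply (\ref{A1}) to $S_k=X_{k/n}$ with $n=2^j$. The resulting events decrease in $j$, and the assertion for $(X_t)$ follows from the right continuity of its paths. \epf

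\section{Random walks}

\begin{thm}\label{thmB}
There is an absolute constant $K$ with the following property. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors in $H$ with $0<\sigma^2=E|\xi_1|^2<\infty$. If $R>0$ satisfies $R^2\ge v$ and $R^2-v+h\ge K(\kappa+\sigma^2)$, then
$$
P\Big\{\max_{k\le n}|S_k|<R\Big\}\ge\Big(1-\frac{\sigma^2}{R^2}\Big)^n.
$$
Equality holds if and only if $|\xi_1|\in\{0,R\}$ a.s.
\end{thm}

Equality occurs for every prescribed $\Sigma$. Indeed, if $\Sigma$ has eigenvalues $s_j$ and orthonormal eigenvectors $e_j$, let $\xi$ take each value $\pm Re_j$ with probability $s_j/(2nR^2)$, and the value $0$ otherwise.

The term $\sigma^2$ cannot be deleted from the hypothesis. To see this, let $n=2$, let $\xi=0$ with probability $\varepsilon$, and otherwise let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Then $h/\kappa=\sqrt d$, but $P\{|S_2|^2<v\}\le2\varepsilon+1/d$.

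\subsection{Limits of the squared norm}

We consider sequences of random walks in which $H$, $n$ and the law of $\xi$ may all vary. The index of the sequence is suppressed. Define
$$
\psi(x)=\min\{x^2,|x|\},\qquad \mu(dx)=n\psi(x)P\{|\xi|^2-\sigma^2\in dx\}.
$$
Suppose that
\begin{equation}\label{norm}
\kappa+\sigma^2\to0,\qquad h^2+\mu(\mathbb R)\le1.
\end{equation}
Along a subsequence, $h\to h_\infty$ and $\mu$ converges weakly on the compact interval $[-1,\infty]$ to a measure carried by $[0,\infty]$. Denote the masses of this measure at $0$ and $\infty$ by $\alpha_0$ and $\alpha_\infty$, and write its restriction to $(0,\infty)$ as $\psi(x)\Pi(dx)$.

\begin{pro}\label{pro1}
Along this subsequence, $\max_{k\le n}|S_k|^2-v$ converges in distribution to $G-\alpha_\infty$. Here $G$ is the centered infinitely divisible variable with Gaussian variance $\alpha_0+2h_\infty^2$ and L\'evy measure $\Pi$.
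\end{pro}

Kabluchko and Marynych \cite{KM} used the martingale $U_k$ to prove limit theorems for $|S_n|^2$ in several models. We need the above form, which makes no structural assumption on the steps. Its proof is given in the Appendix.

\subsection{Infinitely divisible distributions without positive jumps}

The next lemma is the infinitely divisible counterpart of \cite[Theorems 1.2 and 1.3]{HN}, and the use of the conditional mean $r$ comes from that work (see also \cite{MS}). Since the description of equality does not pass to limits, we give a direct proof.

\begin{lem}\label{lem2}
Let $q$ be an integrable infinitely divisible real variable whose L\'evy measure is carried by $(-\infty,0)$. Suppose that $P\{q>0\}>0$, and let $r=E[q\,|\,q>0]$. Then
$$
P\{q>0\}\ge\exp(-1+Eq/r).
$$
If equality holds, then $q$ has the law of $r(1-N_\lambda)$ with $\lambda=1-Eq/r$.
\end{lem}

\pf Suppose for the moment that $q$ has finite variance. Let $s^2$ be its Gaussian variance and $\Pi_q$ its L\'evy measure. Gaussian integration by parts and the Mecke formula give
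\begin{equation}\label{cov}
\Cov(q,q^+)=s^2P\{q>0\}+\int xE[(q+x)^+-q^+]\,\Pi_q(dx)\le\Var(q)P\{q>0\},
\end{equation}
because $x[(q+x)^+-q^+]\le x^21_{\{q>0\}}$ for $x<0$.

In general, $Ee^{\theta q}<\infty$ for $\theta\ge0$ (cf.\ \cite[Theorem 25.17]{S}). For $\theta>0$, the law $P_\theta$ obtained by tilting with $e^{\theta q}$ is infinitely divisible, has no positive jumps, and has finite variance. Define
$$
\Lambda(\theta)=\log Ee^{\theta q},\qquad J(\theta)=\log E[e^{\theta q};q>0],\qquad F=\Lambda-J=-\log P_\theta\{q>0\}.
$$
Then $F'=E_\theta q-E_\theta[q\,|\,q>0]\le0$, and $J'\ge J'(0)=r$ by convexity. Under $P_\theta$, (\ref{cov}) reads $J''+J'(J'-\Lambda')\le\Lambda''$. Thus
\begin{equation}\label{ode}
F''\ge-J'F'\ge-rF'\ge0.
\end{equation}
As $\theta\to\infty$, we have $P_\theta\{q\le0\}\le e^{-\Lambda(\theta)}\to0$. Hence $F\to0$, and $F'\to0$ by convexity. By (\ref{ode}), $F'+rF$ is nondecreasing, so it is nonpositive. Letting $\theta\downarrow0$, we get
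$$
Eq-r-r\log P\{q>0\}\le0,
$$
which is the desired inequality.

If equality holds, then $F'+rF\equiv0$, so $F=\lambda e^{-r\theta}$. If $\lambda>0$, then (\ref{ode}) forces $J'\equiv r$. Hence $\Lambda(\theta)=r\theta+\lambda(e^{-r\theta}-1)$, as required. If $\lambda=0$, then $q>0$ a.s. An infinitely divisible variable that is bounded below and has no positive jumps is constant (cf.\ \cite[Theorem 24.7]{S}), so $q=r$. \epf

\subsection{Proof of Theorem \ref{thmB}}

Write $T=R^2$, $\delta=T-v$, $\lambda_*=v/T\le1$ and $B=\{\max_{k\le n}|S_k|^2<T\}$. If $|\xi|\in\{0,R\}$ a.s., then $B$ occurs exactly when all steps vanish, and equality holds.

Assume that the theorem is false. Then there is a sequence of walks and radii with $\delta\ge0$ and $(\kappa+\sigma^2)/(\delta+h)\to0$ such that
\begin{equation}\label{contra}
P(B)\le(1-\lambda_*/n)^n,\qquad P\big\{|\xi|\in\{0,R\}\big\}<1.
\end{equation}
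Markov's inequality and its equality case show that $n\ge2$. All estimates below are meant for sufficiently late terms of the sequence.

\step1 We identify the limit. Rescale each walk and its radius so that
\begin{equation}\label{scale}
\delta+h^2+\mu(\mathbb R)=1.
\end{equation}
This is possible because the left side increases continuously from $0$ to $\infty$ with the scale. Then (\ref{norm}) holds. Also, $T$ is bounded away from $0$, since $1\le\delta+v^2+2v$. Pass to a subsequence along which Proposition \ref{pro1} applies, $\delta\to\delta_\infty$ and $T\to T_\infty\in(0,\infty]$. Then $T-\max_k|S_k|^2$ converges in distribution to
$$
q=\delta_\infty+\alpha_\infty-G.
$$
We have $Eq\ge0$ and $q\le T_\infty$ a.s. By (\ref{scale}), $q$ is not identically zero. Hence Lemma \ref{lem2} applies, with $r\le T_\infty$. Together with (\ref{contra}), it gives
$$
\exp\Big(-1+\frac{\delta_\infty+\alpha_\infty}{r}\Big)\le P\{q>0\}\le\liminf P(B)\le\exp\Big(-1+\frac{\delta_\infty}{T_\infty}\Big).
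$$
So equality holds throughout, $\alpha_\infty=0$, and $q$ has the law of $r(1-N_{\lambda_0})$, where
$$
\lambda_0=1-\delta_\infty/r=\lim\lambda_*\in[0,1].
$$
By uniqueness of the L\'evy triplet, $\alpha_0=h_\infty=0$ and $\Pi$ is the point mass of size $\lambda_0$ at $r$. Rescale the whole sequence so that $r=1$. Then
\begin{equation}\label{lim1}
\kappa,\ \sigma^2,\ h\to0,\qquad \lambda_*\to\lambda_0,\qquad \delta\to1-\lambda_0.
\end{equation}

\step2 We split the steps. Let $a\in(0,1/100)$ be an absolute constant, to be chosen in Step 5. The constants $C$ will not depend on $a$, although the terms $o(1)$ may. Call a step large if $|\xi|^2>a$, and use the notation of Section 2. Then $p\le\sigma^2/a\to0$, and the convergence of $\mu$ gives
\begin{equation}\label{lim2}
\lambda\to\lambda_0,\qquad \int\big||y|^2-1\big|\,d\nu\to0,\qquad n\Var\big(|\zeta-\beta/n|^2\big)\to0.
\end{equation}
By (\ref{split}),
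$$
(1-p)^2|\beta|^2\le\lambda\kappa,\qquad n\|\Gamma\|\le2\kappa,\qquad n\sqrt g\le2h,\qquad \tr\Gamma\le2\sigma^2.
$$
Thus $|\beta|\to0$ and $pV=\lambda\tr\Gamma\to0$. By (\ref{split2}), $T-V=\delta+v_1+o(1)\to1$. We rescale once more, by factors tending to $1$ and without changing the classification, so that
$$
T=1+V.
$$
Now $|\xi|^2\ge a/2$ for large steps, $|\zeta|^2\le8a$, and all the preceding limits remain valid. Moreover,
$$
\omega:=n\Var(|\zeta|^2)+2n^2g+\kappa|\beta|^2\to0.
$$

From now on $m=n-1$. For $y\in H$, define
$$
z_y=y-\frac mn\beta,\qquad f_y=T-|z_y+Y_m|^2,\qquad e(y)=Ef_y=1+\frac Vn-|z_y|^2.
$$
Thus $f_y$ is the value of $T-|S_n|^2$ when $y$ is the only large step. Let $\eta_y^2=\Var(f_y)=\eta(z_y)^2$. By (\ref{eta}), $\eta_y^2\le2\omega+16\kappa|z_y|^2$, so $\eta_y\to0$ uniformly on $\{|y|^2\le2\}$. By (\ref{lim2}), $\int|e|\,d\nu\to0$.

Put $\varepsilon=\lambda-\lambda_*$, so that $\varepsilon\to0$. By (\ref{split}) and (\ref{split2}),
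\begin{align*}
\int e\,d\nu&=\lambda+pV-v_1+\Big(2(1-p)\frac mn-\lambda\frac{m^2}{n^2}\Big)|\beta|^2,\\
v_1&=\lambda_*(1+V)-(1-p)(V+|\beta|^2/n).
\end{align*}
Combining these formulas, we obtain the exact identity
\begin{equation}\label{key}
\int e\,d\nu=\varepsilon+(1-\lambda_*)V+\Big(2-\frac1n-\lambda\Big)|\beta|^2.
\end{equation}
The coefficient of $|\beta|^2$ lies in $[1/4,2]$, since $n\ge2$ and $\lambda\le1+o(1)$.

\step3 We estimate the paths with at most one large step. Let $\pi_0$ be the conditional probability of $B$ given that all steps are small. Let $\pi(y)$ be the probability of $B$ when one step, at a uniformly chosen position, equals $y$, and the others are conditioned to be small. Then
\begin{equation}\label{two}
P(B)\ge(1-p)^n\Big(\pi_0+\frac1{1-p}\int\pi\,d\nu\Big).
\end{equation}
Define
$$
A=\Big\{|Y_k|^2-k\tr\Gamma\le\tfrac12\ \text{ and }\ |\ip\beta{Y_k}|\le\tfrac1{32}\ \text{ for all }k\le n\Big\}.
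$$
Doob's inequality gives $P(A^c)\le C\omega$. On $A$, we have $|Y_k-k\beta/n|^2<V+1=T$ for all $k\le n$. Hence
\begin{equation}\label{pi0}
\pi_0\ge1-C\omega.
\end{equation}

Suppose that $|y|^2\le2$ and that $y$ is inserted after $j$ small steps, where $0\le j\le m$. On $A$, the positions before the insertion lie in the open ball of radius $R$. The later positions are $u_k=y+Y_k-k\beta/n$, $j\le k\le m$. Let $M$ be the martingale with $z=z_y$, and put
$$
W_y=\max_{0\le k\le m}\Big\{M_k-M_m-\frac{m-k}{8n}\Big\}.
$$
By Lemma \ref{lem1}(ii), $EW_y\le32\eta_y^2$. On $A$, we have $\ip\beta{u_k}\le1/16$. Since $z_y+Y_k=u_k-(m-k)\beta/n$, it follows that
$$
|u_k|^2\le|z_y+Y_k|^2+\frac{m-k}{8n}\le T-f_y+W_y+\frac{m-k}{4n}.
$$
Thus, on $A$, the event $B$ occurs for every $j$ with $m-j<4n(f_y-W_y)$. The proportion of such $j$ is at least $\min\{1,4(f_y-W_y)^+\}$. With $\varphi(x)=\min\{1,4x^+\}-x$, we obtain
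\begin{equation}\label{pi1}
\pi(y)-e(y)\ge E\varphi(f_y)-C\eta_y^2-C\omega,\qquad |y|^2\le2.
\end{equation}

\step4 We compare the gain in (\ref{pi1}) with the error terms. Let $I=\{y:3/4<|y|^2\le2\}$. There are three cases.

\smallskip
\noindent(i) For $|y|^2>2$, we have $e(y)\le-|y|/2$, and $\pi(y)-e(y)\ge|e(y)|$.

\smallskip
\noindent(ii) For $a/2\le|y|^2\le3/4$, we have $1/5\le e(y)\le1-a/4$, so $\varphi(e(y))\ge a/4$. Since $\varphi$ is Lipschitz, $\omega\to0$ and $\eta_y\to0$ uniformly, (\ref{pi1}) gives $\pi(y)-e(y)\ge a|e(y)|/8$.

\smallskip
\noindent(iii) For $y\in I$, we have $e(y)\le1/3$, so $E(f_y-1/2)^+\le C\eta_y^2$. Since $\varphi(x)\ge|x|-2(x-1/2)^+$, (\ref{pi1}) gives
$$
\pi(y)-e(y)\ge E|f_y|-C\eta_y^2-C\omega.
$$
Apply Lemma \ref{lem1}(i) with $b=6\sqrt a$. As $\eta_y\le\sqrt a$ and $E|M_m|\le2E|f_y|$, we get
\begin{equation}\label{small}
\eta_y^2\le C\sqrt a\,E|f_y|,\qquad y\in I.
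\end{equation}

Define the following sum of nonnegative terms:
$$
\Theta=\int_IE|f_y|\,d\nu+\frac a8\int_{I^c}|e|\,d\nu+(1-\lambda_*)V+\frac14|\beta|^2.
$$
By (\ref{key}) and cases (i)--(iii),
\begin{equation}\label{gain}
\int\pi\,d\nu\ge\varepsilon+(1-C\sqrt a)\Theta-C\omega,\qquad |\varepsilon|\le\frac8a\Theta.
\end{equation}
We claim that
\begin{equation}\label{err}
\omega\le(C\sqrt a+o(1))\Theta.
\end{equation}
If $\lambda_0\le1/2$, then $V\le3\Theta$, and (\ref{err}) follows from $\omega\le8aV+4\kappa V+\kappa|\beta|^2$.

Suppose that $\lambda_0>1/2$. Then $\nu(I)\ge1/2$ and $n=\lambda/p\to\infty$. Let $\bar z$ be the $\nu$-average of $z_y$ over $I$. Since $\eta(z)^2$ is convex in $z$, (\ref{small}) gives $\eta(\bar z)^2\le C\sqrt a\,\Theta$. In cases (i) and (ii), $|y|\le5|e(y)|$. Hence, by (\ref{split}),
$$
|\bar z|^2\le C|\beta|^2+C\Big(\int_{I^c}|e|\,d\nu\Big)^2\le(C+o(1))\Theta.
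$$
Finally, $\Var(|\zeta|^2)\le2E\ell_{\bar z}(\zeta)^2+8\|\Gamma\||\bar z|^2$, so (\ref{eta}) gives
$$
\omega\le C\eta(\bar z)^2+C\kappa|\bar z|^2+\kappa|\beta|^2.
$$
This proves (\ref{err}).

\step5 Choose $a$ small enough, and put $\varepsilon'=\varepsilon/(1-p)$. By (\ref{two}), (\ref{pi0}), (\ref{gain}) and (\ref{err}),
$$
P(B)\ge(1-p)^n(1+\varepsilon'+\Theta/2).
$$
On the other hand,
$$
(1-\lambda_*/n)^n=(1-p)^n(1+\varepsilon'/n)^n\le(1-p)^n\big(1+\varepsilon'+(\varepsilon')^2\big).
$$
Since $\varepsilon\to0$ and $|\varepsilon|\le8\Theta/a$, we have $(\varepsilon')^2\le\Theta/4$. So the first inequality in (\ref{contra}) forces $\Theta=0$.

Then $\beta=0$, and $\Gamma=0$ by (\ref{err}). Hence all small steps vanish and $T=1$. Also, $e=0$ $\nu$-a.e., so all large steps have length $1=R$. This contradicts the second inequality in (\ref{contra}), and the theorem follows. \epf

\section{L\'evy processes and infinitely divisible vectors}

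\subsection{L\'evy processes}

\begin{thm}\label{thmC}
Let $(X_t)$ be a centered L\'evy process in $H$ with $0<E|X_1|^2<\infty$. If $R>0$ satisfies $R^2\ge v$ and $R^2-v+h\ge2K\kappa$, then
$$
P\Big\{\sup_{t\le1}|X_t|\le R,\ |X_1|<R\Big\}\ge e^{-v/R^2}.
$$
For each such pair $(\Sigma,R)$, the infimum of $P\{\sup_{t\le1}|X_t|\le R\}$ over all centered L\'evy processes with $\Cov(X_1)=\Sigma$ equals $e^{-v/R^2}$.
\end{thm}

\pf Let $n=2^j$ and $S_k=X_{k/n}$. For large $j$ we have $\sigma^2=v/n\le\kappa$, so Theorem \ref{thmB} applies. Letting $j\to\infty$, we get
$$
P\{|X_t|<R\text{ for all dyadic }t\in[0,1]\}\ge e^{-v/R^2}.
$$
The first assertion follows by right continuity.

For the second, let $R'>R$, and let $s_j,e_j$ be the eigenvalues and eigenvectors of $\Sigma$. Consider the compound Poisson process that makes each jump $\pm R'e_j$ at rate $s_j/(2R'^2)$. It has covariance $\Sigma$, and its first jump leaves the closed ball of radius $R$. The probability in question is therefore $e^{-v/R'^2}$. Now let $R'\downarrow R$. \epf

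\subsection{Infinitely divisible vectors}

\begin{thm}\label{thmD}
For $d\ge4K^2$ and $t\ge1$, we have
\begin{align*}
e^{-1/t^2}&\le\inf_{X\in\mathcal I_d}P\{|X|<t\sqrt d\}\le\inf_{X\in\mathcal I_d}P\{|X|\le t\sqrt d\}\\
&\le e^{-1/t^2}\sum_{k=0}^\infty\Big(\frac1{t^{2k}(d+1)^kk!}\Big)^{d+1},
\end{align*}
which implies that $e^{-1}\le P_d^0\le P_d\le e^{-1}(1+2(d+1)^{-d-1})$.
\end{thm}

\pf Here $v=d$, $h=\sqrt d$ and $\kappa=1$, so the lower bound follows from Theorem \ref{thmC}.

For the upper bound, let $u_0,\dots,u_d\in\mathbb R^d$ be unit vectors with $\ip{u_i}{u_j}=-1/d$ for $i\ne j$. Fix $s>t$, and let $Z_0,\dots,Z_d$ be independent Poisson variables with mean $1/(s^2(d+1))$. Then $X=s\sqrt d\sum_iZ_iu_i$ belongs to $\mathcal I_d$, and
$$
|X|^2=s^2\sum_{i<j}(Z_i-Z_j)^2.
$$
If the $Z_i$ are not all equal, at least $d$ pairs differ, so $|X|\ge s\sqrt d$. Hence
$$
P\{|X|\le t\sqrt d\}=P\{Z_0=\dots=Z_d\}.
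$$
Letting $s\downarrow t$ gives the upper bound. The last assertion follows by comparison with a geometric series. \epf

For $d=1$, this construction is the symmetric Poisson example of \cite{ZHS}. The restriction $t\ge1$ is necessary: for fixed $t<1$, the standard Gaussian vector shows that both infima tend to $0$ as $d\to\infty$.

\section{Appendix}

We use the following elementary bound for i.i.d.\ centered vectors $w_i$:
\begin{equation}\label{four}
E|w_1+\dots+w_k|^4\le kE|w_1|^4+3k^2(E|w_1|^2)^2.
\end{equation}

\subsection{Proof of Lemma \ref{lem1}}

Write $d_k=M_k-M_{k-1}$, and let $(\mathcal F_k)$ be the natural filtration.

\smallskip
\noindent(i) We have $|\ell_z(\zeta)|\le3b$, which settles the case $m=1$. Let $m\ge2$, so that $m^2g\le\eta^2$. Note that $|\Gamma^{1/2}\zeta|^2\le b\sqrt g$ and $E|\Gamma^{1/2}\zeta|^2=g$. By (\ref{four}), for $k\le m$,
$$
E|\Gamma^{1/2}Y_{k-1}|^4\le mbg^{3/2}+3m^2g^2,\qquad E\ip{\zeta_k}{Y_{k-1}}^4\le mb^2g+3m^2bg^{3/2}.
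$$
Also, $E[d_k^2\,|\,\mathcal F_{k-1}]\le2E\ell_z(\zeta)^2+8|\Gamma^{1/2}Y_{k-1}|^2$ and $mE\ell_z(\zeta)^4\le9b^2\eta^2$. Rosenthal's inequality for martingales (cf.\ \cite[Theorem 2.12]{HH}) now gives
$$
EM_m^4\le CE\Big(\sum_{k\le m}E[d_k^2\,|\,\mathcal F_{k-1}]\Big)^2+C\sum_{k\le m}Ed_k^4\le C\eta^2(\eta+b)^2.
$$
The assertion follows from H\"older's inequality $\eta^6\le(E|M_m|)^2EM_m^4$.

\smallskip
\noindent(ii) Put $W_j=\max_{0\le k\le j}\{M_k-M_j-\theta(j-k)\}$. Then $W_0=0$ and $W_j=(W_{j-1}-d_j-\theta)^+$. Hence
$$
W_j^2+2\theta W_j\le(W_{j-1}-d_j)^2.
$$
Taking expectations and summing, we get
$$
2\theta\sum_{j=1}^{2m-1}EW_j\le EM_{2m-1}^2\le4\eta^2.
$$
It remains to show that $EW_j\ge EW_m$ for $j\ge m$. Restrict the maximum defining $W_j$ to $j-m\le k\le j$, and condition on $\zeta_{j-m+1},\dots,\zeta_j$. Each $M_k-M_j$ is then an affine function of the centered vector $Y_{j-m}$. By Jensen's inequality, replacing this vector by $0$ does not increase the expected maximum. The resulting maximum has the law of $W_m$. \epf

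\subsection{Proof of Proposition \ref{pro1}}

Put $x_k=|\xi_k|^2-\sigma^2$ and $\chi_k=2\ip{\xi_k}{S_{k-1}}$, so that $D_k-D_{k-1}=x_k+\chi_k$.

\step1 We show that
\begin{equation}\label{lind}
\sum_{k\le n}E\big[\chi_k^2\min\{1,|x_k|+|\chi_k|\}\big]\to0,\qquad \max_{k\le n}E\Big|\ip{\Sigma S_k}{S_k}-\frac knh^2\Big|\to0.
\end{equation}
For fixed $\varepsilon\in(0,1]$, let $\Sigma_\varepsilon=nE[\xi\otimes\xi;|\xi|^2>\varepsilon]$. By (\ref{norm}), $\tr\Sigma_\varepsilon$ stays bounded. Hence $\tr(\Sigma\Sigma_\varepsilon)\le\kappa\tr\Sigma_\varepsilon\to0$.

The events $\{|\xi_k|^2>\varepsilon\}$ contribute at most $4\tr(\Sigma\Sigma_\varepsilon)$ to the sum in (\ref{lind}). On their complements, $|x_k|\le\varepsilon$ once $\sigma^2\le\varepsilon$. Write $S_k=S_k'+S_k''$, where $S_k'$ is the sum of the centered versions of $\xi_i1_{\{|\xi_i|^2\le\varepsilon\}}$, $i\le k$. Then
$$
\sum_kE\ip{\xi_k}{S_{k-1}''}^2\le\tr(\Sigma\Sigma_\varepsilon),\qquad \sum_kE\ip{\xi_k}{S_{k-1}'}^2\le h^2,
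$$
and (\ref{four}) gives
$$
\sum_kE\big[\ip{\xi_k}{S_{k-1}'}^4;|\xi_k|^2\le\varepsilon\big]\le(4\varepsilon^2+3\varepsilon\kappa)h^2.
$$
Use $(s+t)^2\min\{1,|s+t|\}\le8|s|^3+4t^2$ and the Cauchy--Schwarz inequality. We find that the sum in (\ref{lind}) has upper limit at most $C\varepsilon$. This proves the first limit.

For the second, expand $\ip{\Sigma S_k}{S_k}$, whose mean is $kh^2/n$. The off-diagonal part is centered and has variance at most $2\tr\Sigma^4\le2\kappa^2h^2$. The diagonal terms with $|\xi_i|^2>1$ have total mean at most $\tr(\Sigma\Sigma_1)$. The remaining diagonal terms have total variance at most $\kappa h^2$. All three bounds tend to $0$.

\step2 Fix $t\in\mathbb R$ and let $\phi=Ee^{itx_1}$. The function $(e^{itx}-1-itx)/\psi(x)$ extends continuously to $[-1,\infty]$, with values $-t^2/2$ at $0$ and $-it$ at $\infty$. Since $Ex_1=0$, it follows that $n(\phi-1)$ converges. As $|\phi-1|\le2|t|\sigma^2\to0$, we get
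\begin{equation}\label{cf}
\phi^n\to\exp\Big(-\frac{\alpha_0t^2}2-it\alpha_\infty+\int(e^{itx}-1-itx)\,\Pi(dx)\Big).
\end{equation}

By Taylor's formula, with constants depending only on $t$,
$$
e^{it(x_k+\chi_k)}=e^{itx_k}+it\chi_ke^{itx_k}-\frac{t^2}2\chi_k^2+O\big(\chi_k^2\min\{1,|x_k|+|\chi_k|\}\big).
$$
We have $E|e^{itx_1}-1|^2=O(1/n)$ by (\ref{norm}). Hence the real and imaginary parts of $E[e^{itx_1}\xi_1]=E[(e^{itx_1}-1)\xi_1]$ have norm $O(\sqrt\kappa/n)$. Thus the conditional expectation of $\chi_ke^{itx_k}$ given $\xi_1,\dots,\xi_{k-1}$ has $L^1$ norm $O(\kappa/n)$.

Put $a_k=2t^2(k-1)h^2/n^2$. Since $h^2/n\le\kappa\sigma^2$, we have $\max_ka_k\to0$ and $\sum_ka_k\to t^2h_\infty^2$. Together with (\ref{lind}), these estimates give
$$
\sum_{k\le n}E\Big|E\big[e^{it(x_k+\chi_k)}\,\big|\,\xi_1,\dots,\xi_{k-1}\big]-\phi e^{-a_k}\Big|\to0.
$$
As $|\phi e^{-a_k}|\le1$, successive conditioning yields $Ee^{itD_n}-\phi^ne^{-t^2h_\infty^2}\to0$. By (\ref{cf}), $D_n$ converges in distribution to $G-\alpha_\infty$.

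\step3 It remains to show that $\max_k|S_k|^2-|S_n|^2\to0$ in probability. Note that
$$
|S_k|^2-|S_n|^2\le U_k-U_n.
$$
If $h_\infty=0$, the claim follows from Doob's inequality.

Suppose that $h_\infty>0$. Then $v\ge h^2/\kappa\to\infty$. Splitting $x_k$ according to whether $|x_k|\le1$, we obtain $E|D_n|\le C$ from (\ref{norm}). Hence $\max_k|D_k|$ is bounded in probability. Fix $\theta\in(0,1)$. With probability tending to $1$,
$$
\max_{k\le(1-\theta)n}\big(|S_k|^2-|S_n|^2\big)\le2\max_k|D_k|-\theta v<0.
$$
On the other hand, Doob's inequality gives $E\max_{(1-\theta)n\le k\le n}(U_k-U_n)^2\le C\theta h^2$. Letting $\theta\downarrow0$ completes the proof. \epf

\end{document}
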